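# Unicity and the Price of Independent Noise in Linkage Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk in publishing a de-identified database is often measured by its *unicity*: how many exact values of a record, chosen at random, are needed to single it out. Real adversaries have inexact information, and real releases are perturbed. We determine how much such noise can protect a record that $m$ exact values single out. The database is arbitrary, and our bounds involve neither the number of records nor the number of possible values. We assume that the target is in the database and has at least as many non-null values as the bounds require. The orders below are for fixed noise levels and success probability.

Suppose first that the auxiliary information has independent errors, including entries where the record is null. If each false value is less likely to appear than each true value by a fixed factor, and the total number of values is proportional to the guaranteed number of true ones, then $O(m\log m)$ values identify the record. The attack needs to know neither $m$ nor the noise, and the logarithm is necessary.

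Suppose next that the auxiliary information is exact, but each published entry is perturbed independently by a public mechanism that retains a fixed bias toward the true value. If the released records are, in expectation, at most a constant factor longer than the targets, then $m^2\,\mathrm{polylog}\,m$ values identify all such targets apart from a small fraction of the database. Order $m^2$ is necessary. For randomized response combined with errors in the known values we prove a bound of $O(m^3)$. All three bounds drop to $O(m)$ for well-separated records, and all the attacks run in polynomial time.

**Keywords.** Linkage attack, de-anonymization, unicity, randomized response, database privacy

## 1 Introduction

In a linkage attack, an adversary who knows something about a person looks for that person's record in a de-identified database. Narayanan and Shmatikov [19] carried out such an attack on the Netflix data and observed that it tolerates errors. Merener [18] repaired the proof of their main theorem and showed that $O(\log n)$ known values suffice in a sparse database with $n$ records. His theorems assume that all errors obey a bound known to the adversary, and that the auxiliary information is null wherever the record is null. He asked for results without these assumptions.

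His paper also shows a gap between theory and experiment. On a health survey, his theorem guarantees success probability $0.84$ from 69 values, whereas his experiment reaches $0.73$ from 20 non-sensitive values. Experiments of this kind are now a standard measure of risk. Four points single out 95% of 1.5 million mobility traces [9] and 90% of 1.1 million credit card histories [10]. These figures, however, come from exact matching. In Section 4.6 of [18], Merener expresses the adversary's success through the number of matching records. He then points to the need to treat inexact information and correlated attributes.

This suggests the following question. *Suppose all we know about a database is that $m$ exact values single out a record. How many values are needed when there is noise?*

It is not evident that the answer is bounded in terms of $m$. A database can contain, for every possible pattern of errors, a record that fits the erroneous information better than the target does. We show that for independent noise the answer is nevertheless bounded, and that its order depends on where the noise occurs.

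**Table 1: Number of Values Needed When $m$ Exact Values Single Out the Target**

| Noise in | Sufficient | Necessary in the worst case | Sufficient for separated targets |
|---|---|---|---|
| auxiliary information | $O(m\log m)$, Theorem 5 | $\Omega(m\log m)$, Case 2 | $O(m)$, Theorem 4 |
| released database | $O(m^2\log^5 m)$, Theorem 10 | $\Omega(m^2)$, Case 3 | $O(m)$, Theorem 7 |
| both | $O(m^3)$, Theorem 7 | $\Omega(m^2)$, Case 3 | $O(m)$, Theorem 7 |

A target is *separated* if every other record lacks a fixed fraction of its values. The table holds fixed the noise margins, the failure probability, and the size ratios $M/\mu$ and $B$ of Section 2.2. The first row applies to each individual target, and the other two to a random target. The last row concerns randomized response, with erroneous values on attributes that the target does have.

Our main contributions are the first two rows. Errors in the adversary's knowledge cost at most a logarithmic factor. Perturbing the release can raise the amount of knowledge required to its square but, up to logarithms, no further.

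### 1.1 Related Work

The bounds for arbitrary databases in [18, 19] come from a union bound over all records, so they grow with $\log n$. Merener's long-tail theorems replace $n$ by the support size of one rare attribute. Datta, Sharma and Sinha [8] give conditions under which a weighted variant of the Netflix attack succeeds. Carey et al. [5] characterize the optimal attack when the law of the adversary's observations is known. Another line of work finds thresholds for randomly generated databases [7, 20], including the cases of unknown distributions [2] and randomized response [16]. We make no assumption on how the database was generated. Whether uniqueness is evidence of re-identifiability is still debated [11]. Our results address the part of that debate that concerns noise.

The closest mathematical work is in learning theory. Benedek and Itai [3] and Hopkins et al. [14] reduce learning with noise to learning without it. The reduction in [14] builds a list of candidates from the patterns on a small sample, and our Lemma 6 follows this idea. Its bound is cubic in $m$ at the accuracy of order $1/m$ needed for exact identification, and it assumes that the hypotheses are known exactly. In our second setting the hypotheses are the records, which are seen only through noise.

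Our condition on auxiliary errors is a form of the bounded noise condition of Massart and Nédélec [17]. For binary classes, Zhivotovskiy and Hanneke [21] describe the effect of such noise through local entropy, and Case 2 adapts the "star" examples of that literature. Proposition 3 uses the sample compression idea of Littlestone and Warmuth [15]. Section 4.5 estimates a set from a few sampled rows, as in Arora, Karger and Karpinski [1]. In coding theory, Hązła, Samorodnitsky and Sberlo [13] pass from erasures to errors for binary linear codes. Theorem 4 can be read as a low-rate statement of that type for arbitrary codes and alphabets.

### 1.2 Organization of the Paper

Section 2 gives the models. Section 3 recalls the earlier theorem and presents three cases, two of which are our lower bounds. Sections 4.1 and 4.2 treat errors in the auxiliary information. Section 4.3 gives a first attack on sanitized databases, and Sections 4.4 and 4.5 prove the quadratic bound.

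## 2 Preliminaries

### 2.1 Motivation

Consider a database of movie ratings and a public profile of one subscriber. The profile omits most of the subscriber's movies, reports some ratings wrongly, and lists movies that the subscriber saw elsewhere. The adversary does not know how often any of this happens. It is reasonable to suppose only that a true statement, such as "gave this movie four stars", is more likely to appear than any particular false one. The false statements together may still be the majority.

The publisher may also delete ratings, change them, or insert fictitious ones at random. We want to know whether either kind of noise invalidates a unicity measurement made on the clean data.

### 2.2 Definitions

**Notation.** Logarithms are natural unless a base is shown, and $C$ denotes a sufficiently large absolute constant. Values come from a countable set $\mathbb V$ containing the null symbol $\perp$. A database is $D\in\mathbb V^{n\times c}$ with $n\ge2$. Its rows are *records*, and $y\ne r$ means that $y$ and $r$ are different rows. A *fact* is a pair $(i,v)$ with $i\in[c]$ and $v\ne\perp$. We identify a vector $x$ with its set of facts $\{(i,x_i):x_i\ne\perp\}$, so $|x|$ is the size of its support.

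**Definition 1.** A set of facts *isolates* $r$ if $r$ is the only record containing it. The *unicity number* $u(r)$ is the least $m$ such that a uniformly random $m$-subset of $r$ isolates $r$ with probability at least $1/2$. It is infinite if there is no such $m$.

**Remark 1.** Suppose that $m$ random facts of a random record isolate it with probability $p$, which is what experiments measure. Then at least a fraction $2p-1$ of the records have $u\le m$. Moreover, at least a fraction $p-\varepsilon$ are isolated with probability at least $\varepsilon$, and these have $u\le\lceil1/\varepsilon\rceil m$.

If $|r\cap y|\le\sigma|r|$ for all $y\neq r$, a union bound gives $u(r)\le\lceil\log(2n)/\log(1/\sigma)\rceil$. Thus bounds in terms of $u$ imply bounds in terms of $\log n$, but $u$ can be far smaller.

**Definition 2.** Let $a,\gamma\in(0,1]$. A random vector $z\in\mathbb V^c$ with independent coordinates is *$(a,\gamma)$-noisy information* about $r$ if
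$$P[f\in z]\ge a\quad\text{for every fact } f\in r,\qquad P[f\in z]\le(1-\gamma)a\quad\text{for every fact } f\notin r.$$
We write $\mu=a|r|$ and $M=E|z|$.

The law of $z$ is otherwise arbitrary and may depend on $r$ and $D$. The expected number of true facts is at least $\mu$, so $\mu\le M$. Note also that $\mu\le|r|$.

**Definition 3.** A *sanitizer* has a transition matrix $W_i$ on $\mathbb V$ for each column $i$. It replaces every entry $y_i$, independently, by a sample $\tilde y_i$ from $W_i(\cdot\,|\,y_i)$, and publishes the result $\tilde D$. It is *$\rho$-faithful*, for $\rho\in(0,1]$, if
$$W_i(v|v)\ge W_i(v|w)+\rho\qquad\text{for all } i,\ v\ne\perp,\ w\ne v.$$

An example is *randomized response with retention $\rho$*. It keeps an entry with probability $\rho$, and otherwise draws it from an arbitrary distribution $\nu_i$ on $\mathbb V$. This includes random suppression and the insertion of fictitious entries. The adversary sees $\tilde D$ but not $D$, and succeeds if it outputs the row that came from the target.

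**Definition 4.** An *exact $M$-sample* of $r$ is a uniformly random $M$-subset of $r$, listed in random order. In a *$\rho$-reliable $M$-sample*, each sampled value $r_i$ is replaced by a non-null random value $z_i$ such that $P[z_i=r_i]\ge P[z_i=v]+\rho$ for all $v\in\mathbb V\setminus\{r_i\}$. The replacements are independent of each other and of the sanitizer.

**Definition 5.** Given a sanitizer and $B\ge1$, a set $G$ of records is an *$(m,M,B)$-target set* if every $r\in G$ satisfies $u(r)\le m$, $|r|\ge M$, and $E|\tilde y|\le B|r|$ for all $y\in D$. An adversary *de-anonymizes $G$ with loss $\varepsilon$* if
$$\frac1n\sum_{r\in G}P[\text{success on target } r]\ \ge\ \frac{|G|}{n}-\varepsilon .$$

One may always take $B=c/\min_{r\in G}|r|$, which is $1$ when $D$ has no null entries. Our bounds depend on $B$ only through $\log B$.

## 3 A Known Theorem on De-Anonymization

We first recall the guarantee from which we start.

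**Theorem 8(a) of [18].** *Let $sim$ be a similarity on values such that $1-sim$ satisfies the triangle inequality. Let $Sim(x,y)$ be the fraction of attributes in the union of the supports on which $sim(x_i,y_i)\ge1-\varepsilon$. Suppose that at most a fraction $\delta$ of the records have $Sim\ge\sigma$ with another record. Suppose the adversary knows at least*
$$\frac{\log(n/\delta)}{\log((1+\sigma)/(2\sigma))}$$
*random non-null values of a random record, each with similarity at least $1-\varepsilon/2$ to the true value. Then it can find the record with probability at least $1-2\delta$.*

The algorithm behind this theorem, like *Scoreboard* in [19], discards any record that disagrees with a single auxiliary value. The errors in this theorem are small but may be adversarial, whereas ours are random but may be of any size. The theorem also covers records contained in other records, for which $u=\infty$.

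### 3.1 Cases Where Noise Defeats the Adversary

Case 1 shows that counting agreements is not enough. Cases 2 and 3 apply to every adversary, and use the inequalities of Fano and Pinsker [6].

**Case 1.** Let the first $c/10$ columns hold the serial number of the row, and let the remaining columns run through all binary strings. Every record has $u\le7$. Let $z$ report each true value with probability $a\le 1/2$, and the wrong value of each binary column with probability $a/2$.

The target agrees with about $\mu$ facts of $z$. A record that copies $z$ on the binary columns agrees with about $1.35\mu$. So as $\mu$ grows, requiring full agreement and maximizing agreement both fail with probability tending to $1$.

**Case 2 (the logarithm is necessary).** Let $q$ be prime and $n=q^k\ge16$. Index the rows by $\xi\in\mathbb F_q^k$ and the columns by $(w,v)\in\mathbb F_q^k\times\mathbb F_q$, repeating all columns equally often. The entry is $1$ if $\langle w,\xi\rangle=v$ and $0$ otherwise. Any two rows differ in at least a fraction $1/q$ of the columns.

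With probability $1/q$, a random fact of a row has value $1$ and gives a linear equation for $\xi$ with uniform $w$. Until the equations have full rank, each raises the rank with probability at least $1/2$. The expected number of draws needed to isolate the row is therefore at most $2qk$. By Markov's inequality, $u\le m:=4qk$.

For $a,\gamma\le1/2$, let $z_i$ be the true bit with probability $a$, the other bit with probability $(1-\gamma)a$, and null otherwise. Then $M\le2\mu$. The law of $z$ under any row has relative entropy
$$\frac cq\,a\gamma\log\frac1{1-\gamma}\le\frac{2\gamma^2\mu}{q}$$
from its law under the zero vector. This bounds the mutual information between $z$ and a uniform target. By Fano's inequality, the success probability is at most $(2\gamma^2\mu/q+\log2)/\log n$. Hence success probability $1/2$ requires
$$\mu\ge\frac{m\log q}{32\gamma^2},\tag{3.1}$$
even if the noise is known. For $k=1$ this has order $\gamma^{-2}m\log m$.

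**Case 3 (the square is necessary).** Let $m\ge2$ and $\rho\le1/2$. Draw a uniform row in $\{0,1\}^c$, and form a second row by flipping each bit with probability $1/m$. The two rows are exchangeable. The sanitizer flips each entry with probability $\eta=(1-\rho)/2$, which is randomized response with retention $\rho$. The adversary has an exact $M$-sample of a uniformly chosen row.

The unsampled columns have the same law for both targets. In a sampled column, the known value is uniform. Independently of it and of each other, the two released entries disagree with it with probabilities $(\eta,\eta')$ or $(\eta',\eta)$, according to the target, where $\eta'=\eta+\rho/m\le1/2$. The relative entropy per sampled column is
$$(\eta'-\eta)\log\frac{\eta'(1-\eta)}{\eta(1-\eta')}\le\frac{(\eta'-\eta)^2}{\eta(1-\eta)}\le\frac{16\rho^2}{3m^2}.$$
By Pinsker's inequality, the success probability is at most $1/2+\rho\sqrt M/m$.

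For large $c$, with probability at least $0.99$ the rows differ in at least $0.7c/m$ columns, and then both have $u\le m$. So if
$$M\le\frac{m^2}{100\rho^2},\tag{3.2}$$
every adversary has success probability below $0.61$ on some database with $B=1$ in which all records have $u\le m$.

## 4 Results

We use the inequalities of Chernoff and Hoeffding [4]. The latter says that a sum of $N$ independent variables, each confined to an interval of length $w$, deviates from its mean by $t$ in a given direction with probability at most $\exp(-2t^2/(Nw^2))$. It also holds for sampling without replacement. Two further facts are needed throughout.

**Lemma 1.** *If $X$ is a sum of independent indicators with mean $\nu$, and $t>0$, then each of the events $\sqrt X\ge\sqrt\nu+t$ and $\sqrt X\le\sqrt\nu-t$ has probability at most $e^{-t^2}$.*

*Proof.* The Chernoff exponent for either tail at $x$ is $x\log(x/\nu)-x+\nu$. Since $x\log(x/\nu)=-2x\log\sqrt{\nu/x}\ge2x-2\sqrt{x\nu}$, the exponent is at least $(\sqrt x-\sqrt\nu)^2$. □

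**Lemma 2.** *Let $u(r)\le m$.*

*(i) A uniform subset of $r$ of a given size at least $km$, with $k\in\mathbb N$, isolates $r$ with probability at least $1-2^{-k}$.*

*(ii) Every $y\ne r$ satisfies $|r\setminus y|\ge|r|/(2m)$.*

*(iii) Suppose each fact of $r$ is independently put in at most one of $T$ boxes, entering each given box with probability at least $20m/|r|$. Then with probability at least $1-2^{-T}$, at least $T/2$ boxes isolate $r$.*

*Proof.* (i) Take the union of $k$ independent uniform $u(r)$-subsets, and complete it at random to the required size.

(ii) A uniform $u(r)$-subset meets $r\setminus y$ with probability at least $1/2$ and at most $m|r\setminus y|/|r|$.

(iii) Each box can be coupled to contain an independent sample of $r$ at rate exactly $20m/|r|$. By Lemma 1, this sample has fewer than $5m$ facts with probability at most $e^{-5}$. By (i), the box fails to isolate $r$ with probability at most $e^{-5}+2^{-5}\le1/16$.

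The indicators recording which facts enter which boxes are negatively associated [12]. That is, decreasing events depending on disjoint sets of these indicators occur together with at most the product of their probabilities. So more than $T/2$ boxes fail with probability at most $2^T16^{-T/2}=2^{-T}$. □

### 4.1 New Adversary: Only Certified Records Compete

The impostor in Case 1 fits $z$ as a whole, while the target is isolated by many small, disjoint pieces of $z$. We use this difference to decide which records may compete.

Given a partition of the columns into $T$ blocks, let $z^t$ be the part of $z$ in block $t$. Block $t$ *certifies* $y$ if $z^t\cap y$ isolates $y$. A record is *certified* if at least $T/2$ blocks certify it.

**Algorithm Certify.** The parameters are $T\in\mathbb N$ and $\theta>0$.

*Input:* $(z,D)$.

*Output:* assign the columns independently and uniformly to $T$ blocks, and return a certified record maximizing $score(y)=|z\cap y|-\theta|y|$.

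**Proposition 3.** *Let $z$ be $(a,\gamma)$-noisy information about $r$. Put $\theta=(1-\gamma/2)a$ and $\kappa=\gamma^2/64$. Fix any partition into $T\ge4/\kappa$ blocks, and put $\omega=e^{1-\kappa T/4}$. If $\Delta\ge0$ and $|r\triangle y|\ge\Delta|r|$ for all $y\ne r$, then*
$$P[\text{some certified } y\ne r \text{ has } score(y)\ge score(r)]\le e^{-\kappa\Delta\mu/2}\,(e^{\omega M}-1).$$

*Proof.* Put $\lambda=\gamma/4$. We first check that
$$(1-\gamma)(e^{\lambda+\kappa}-1)+\kappa\ \le\ \lambda(1-\gamma/2)\ \le\ 1-e^{-(\lambda-\kappa)}-\kappa.\tag{4.1}$$
For the left inequality, use $e^w-1\le w/(1-w)$ with $w=\lambda(1+\gamma/16)\le17\gamma/64$. Since
$$(1-\gamma)(1+\gamma/16)\le1-\tfrac{60}{64}\gamma\le(1-\tfrac{17}{64}\gamma)(1-\tfrac{36}{64}\gamma),$$
we get $(1-\gamma)(e^w-1)\le\lambda(1-9\gamma/16)=\lambda(1-\gamma/2)-\kappa$. The right inequality follows from $1-e^{-v}\ge v-v^2/2$ and $2\kappa+\lambda^2/2\le\lambda\gamma/2$.

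Fix $y\ne r$. Let $E_t$ be the part of $r\triangle y$ in block $t$, and let $g_t$ be the contribution of block $t$ to $score(y)-score(r)$. Define
$$k_t=|z\cap E_t|,\qquad d_t=k_t+a|E_t|,\qquad X_t=\lambda g_t+\kappa d_t .$$
Since $g_t\le d_t$, we have $X_t\le d_t$.

A fact $f\in y\setminus r$ in block $t$ contributes $(\lambda+\kappa)\mathbf 1[f\in z]-\lambda\theta+\kappa a$ to $X_t$. A fact $f\in r\setminus y$ in that block contributes $-(\lambda-\kappa)\mathbf 1[f\in z]+\lambda\theta+\kappa a$. The columns are independent and each yields at most one fact. So for any real weights $w_f$,
$$E\exp\Big(\sum_fw_f\mathbf 1[f\in z]\Big)\le\exp\Big(\sum_fP[f\in z]\,(e^{w_f}-1)\Big).$$
Together with Definition 2 and (4.1), this gives
$$E\,e^{X_t}\le1.\tag{4.2}$$

Suppose now that $y$ is certified and $score(y)\ge score(r)$. Among the blocks certifying $y$, choose $t$ with the least $d_t$. The total $d=\sum_sd_s$ satisfies both $d\ge Td_t/2$ and $d\ge\Delta\mu$. Hence
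$$\sum_{s\ne t}X_s\ \ge\ \kappa d-d_t\ \ge\ \frac{\kappa\Delta\mu}2+\Big(\frac{\kappa T}4-1\Big)k_t.\tag{4.3}$$

Fix $t$ and condition on $z^t$. This determines which records block $t$ certifies, and their values of $k_t$. The other blocks are independent of $z^t$ and of each other. By (4.2) and Markov's inequality, for a given $y$ the sum in (4.3) reaches the final bound with probability at most $e^{-\kappa\Delta\mu/2}\omega^{k_t}$.

Distinct records certified by block $t$ have distinct sets $z^t\cap y$, and hence distinct sets $z^t\cap(r\triangle y)$. For $y\ne r$ the latter set is nonempty, because $z^t\cap y\not\subseteq r$. Thus the sum of $\omega^{k_t}$ over these records is at most $(1+\omega)^{|z^t|}-1$. Its expectation is at most $e^{\omega E|z^t|}-1$. Finally, $\sum_t(e^{\omega E|z^t|}-1)\le e^{\omega M}-1$. □

The union bound in this proof runs over subsets of one block of $z$. This is why $n$ does not appear.

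**Theorem 4.** *Let $u(r)\le m$, let $\delta\in(0,1)$ and $\Delta\in(0,1]$, and suppose that $|r\triangle y|\ge\Delta|r|$ for all $y\ne r$. Let $z$ be $(a,\gamma)$-noisy information about $r$. If*
$$\mu\ \ge\ \frac{Cm}{\gamma^2}\,\log\frac{2M}{\gamma\delta\Delta\mu},$$
*then Certify, with suitable $T$ and $\theta$, outputs $r$ with probability at least $1-\delta$.*

*Proof.* Take $\theta,\kappa$ as in Proposition 3, and $T=\lceil(4/\kappa)\log(8eM/(\kappa\delta\Delta\mu))\rceil$. The hypothesis gives $\mu\ge20mT$. Each fact of $r$ therefore enters each $z^t$ with probability at least $a/T\ge20m/|r|$. By Lemma 2(iii), $r$ is certified except with probability $2^{-T}\le\delta/2$.

Put $v=\kappa\Delta\mu/2$. Then $\omega M\le\delta v/4$. The bound of Proposition 3 is thus at most $e^{-v}(e^{\delta v/4}-1)$, which is at most $\delta/4$ by convexity. □

**Remark 2.** By Lemma 2(ii), one may always take $\Delta=1/(2m)$. Under the sparsity condition of Section 3, with equality as the similarity on values, one may take $\Delta=1-\sigma$ for every record that has $Sim<\sigma$ with all others. For fixed $\gamma$, $\delta$ and $M/\mu$, the bound is $O(m\log(2/\Delta))$. Inequality (3.1), with $\Delta=1/q$, shows that this dependence on both $m$ and $\Delta$ is optimal.

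### 4.2 An Adversary That Does Not Know the Noise

We now remove the parameters $T$ and $\theta$. Half of the columns are used to find a few finalists, and the other half to choose among them. The first step uses a minimum-support rule, as in [18].

**Algorithm Blind.** The only parameter is the failure probability $\delta$.

*Input:* $(z,D)$.

1. Put each column independently in the first or second half, with equal probability. Let $z'$ be the part of $z$ in the first half. For a set of facts $E$, let $E''$ be its part in the second half.
2. For each power of two $T\le2|z'|$, draw a fresh random partition into $T$ blocks and find the records certified using $z'$. Among them, for each value of $|z'\cap y|$, keep one record of minimum support. Let $\Phi$ be the set of all records kept.
3. Put $L=\log(16|\Phi|/\delta)$. Define $\psi(E)=0$ if $E''$ is empty, and otherwise
$$\psi(E)=\frac{\max\{0,\ \sqrt{|z\cap E''|}-\sqrt L\}}{\sqrt{|E''|}} .$$

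*Output:* the record $x\in\Phi$ with $\psi(x\setminus y)>\psi(y\setminus x)$ for every other $y\in\Phi$, if there is one.

**Theorem 5.** *Let $u(r)\le m$ and $\delta\in(0,1)$, and let $z$ be $(a,\gamma)$-noisy information about $r$. If*
$$\mu\ \ge\ \frac{Cm}{\gamma^2}\,\log\frac{M+2}{\delta},$$
*then Blind outputs $r$ with probability at least $1-\delta$.*

*Proof.* The hypothesis implies $M\ge\mu\ge1$. The vector $z'$ is $(a/2,\gamma)$-noisy information about $r$. Let $T$ be the least power of two with $T\ge(4/\kappa)\log(16eM/\delta)$, and regard its partition as drawn in advance. The hypothesis gives $\mu\ge40mT$.

By Lemma 2(iii), $r$ is certified except with probability $\delta/8$. In that case $T\le2|z'|$, so the algorithm tries this $T$. Apply Proposition 3 to $z'$ with $\Delta=0$. Except with probability $e^{\delta/16}-1\le\delta/8$, every other certified record has a smaller score than $r$. Any such record with the same number of agreements as $r$ must then have larger support. So $r\in\Phi$.

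By Markov's inequality, $|z|\le8M/\delta$ except with probability $\delta/8$. Since $|\Phi|\le2|z|^2$, we then have $L=O(\log((M+2)/\delta))$.

Next, distribute the facts of $r''$ uniformly among $T'=\lfloor|r|/(40m)\rfloor$ boxes. Since $|r|\ge\mu$, we have $T'\ge|r|/(80m)$ and $2^{-T'}\le\delta/8$. By Lemma 2(iii), except with probability $\delta/8$ at least $T'/2$ boxes isolate $r$. Each of these boxes meets every set $r\setminus y$. Therefore
$$|(r\setminus y)''|\ge\frac{|r|}{160m}\qquad\text{for all } y\ne r.\tag{4.4}$$

Condition on the halves, the partitions and $z'$. This fixes $\Phi$ and leaves the law of $z$ on the second half unchanged. By Lemma 1, except with probability $2|\Phi|e^{-L}=\delta/8$, every $y\in\Phi\setminus\{r\}$ satisfies
$$\psi(y\setminus r)\le\sqrt{(1-\gamma)a}\le(1-\gamma/2)\sqrt a,\qquad\psi(r\setminus y)\ge\sqrt a-2\sqrt{L/|(r\setminus y)''|}.$$
By (4.4) and the hypothesis, $a|(r\setminus y)''|\ge\mu/(160m)>16L/\gamma^2$. Thus $r$ wins every comparison. The failure probabilities sum to less than $\delta$. □

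**Remark 3.** For fixed $\gamma$ and $\delta$, it suffices that $\mu$ be a large multiple of $m\log(2m)$, even when $M$ is any fixed power of $\mu$. Almost all of the auxiliary information may therefore be false. For independent errors with a positive margin, this answers the questions at the end of [18]: the errors need not be small, known, or confined to the support of the record.

### 4.3 Linkage Attacks on Sanitized Data

A sanitizer can make other rows resemble the target by accident, and the adversary cannot test isolation in the original database. However, one released row can imitate only a limited number of targets. This yields a short list of candidates for most targets.

From now on $\varepsilon\in(0,1/2]$. Define
$$k=\lceil\log_2(6/\varepsilon)\rceil,\quad j=km,\quad M_0=\lceil4j/\rho\rceil,\quad Q=\lceil2^k(eB)^j\rceil,\quad\Lambda=\log(2^{M_0}Q).$$
Thus
$$\Lambda=O\big(m\log(2/\varepsilon)\,(1/\rho+\log B)\big).\tag{4.5}$$

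**Algorithm Shortlist.**

*Input:* $\tilde D$ and the set $K$ of the first $M_0$ auxiliary facts.

*Output:* the set $U_0$ of rows $y$ whose pattern $K\cap\tilde y$ occurs in at most $Q$ rows.

We consider two settings:

- **(I)** The sample is exact and the sanitizer is $\rho$-faithful.
- **(II)** The sanitizer is randomized response with retention $\rho_1$, the sample is $\rho_2$-reliable, and $\rho=\rho_1\rho_2$.

**Lemma 6.** *In either setting, let $G$ be an $(m,M,B)$-target set with $M\ge M_0$. Then $|U_0|\le e^\Lambda$ always, and*
$$\sum_{r\in G}P[r\notin U_0\text{ when the target is } r]\le\varepsilon n/2 .$$

*Proof.* The size bound holds because there are at most $2^{M_0}$ patterns.

Fix $r\in G$. Independently for each sampled attribute, with probability at least $\rho$ its value is both reported correctly and unchanged in $\tilde r$. Thin these events so that each has probability exactly $\rho$, and call the resulting facts *marked*. By Lemma 1, $K$ has at least $j$ marked facts except with probability $e^{-j}\le2^{-k}$.

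When they exist, the first $j$ marked facts form a uniform $j$-subset $J_r$ of $r$. This subset is independent of the noise in the other rows. By Lemma 2(i), it isolates $r$ in $D$ except with probability $2^{-k}$.

If $J_r$ exists and isolates $r$, let $N_r$ be the number of $y\ne r$ with $J_r\subseteq\tilde y$. Otherwise let $N_r=0$. In the first case $J_r\subseteq K\cap\tilde r$, so $r\notin U_0$ implies $N_r\ge Q$.

Let $s=\min_{r\in G}|r|$. The set $J_r$ takes any given value with probability at most $1/\binom sj\le(j/s)^j$. Each $j$-set of facts isolates at most one record. Therefore
$$\sum_{r\in G}EN_r\le\Big(\frac js\Big)^j\sum_{y\in D}E\binom{|\tilde y|}{j}\le\Big(\frac js\Big)^j\,n\,\frac{(Bs)^j}{j!}\le n(eB)^j .$$
The middle inequality holds because $|\tilde y|$ is a sum of independent indicators with mean at most $Bs$. By Markov's inequality, $\sum_{r\in G}P[N_r\ge Q]\le2^{-k}n$. The three kinds of failure contribute at most $3\cdot2^{-k}n\le\varepsilon n/2$. □

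**Theorem 7.** *In setting (I) or (II), let $G$ be an $(m,M,B)$-target set. Suppose that $\Delta>0$ and $|r\setminus y|\ge\Delta|r|$ for all $r\in G$ and $y\ne r$. If*
$$M\ \ge\ \frac{Cm\log(2/\varepsilon)\,(1/\rho+\log B)}{\rho^2\Delta^2},$$
*then a polynomial-time adversary that knows $m,\rho,B,\varepsilon$ de-anonymizes $G$ with loss $\varepsilon$ from an $M$-sample. The choice $\Delta=1/(2m)$ is always valid.*

*Proof.* The adversary runs Shortlist. It then outputs the row of $U_0$ that agrees most often with the remaining $b=M-M_0$ facts. By (4.5), we may assume that $b\ge32(\Lambda+\log(4/\varepsilon))/(\rho\Delta)^2$. In particular, $|r|\ge M\ge2M_0/\Delta$.

Condition on $K$ and on the released entries in its columns, which fixes $U_0$. Let $y\in U_0\setminus\{r\}$. It differs from $r$ on at least a fraction $\Delta/2$ of the remaining support of $r$. By Hoeffding's inequality, at least $\Delta b/4$ of the remaining sampled attributes are of this kind, except with probability $e^{-\Delta^2b/8}$.

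On each such attribute, $\tilde r$ is more likely than $\tilde y$ to agree with the auxiliary value, by at least $\rho$. In (I) this is Definition 3. In (II) the difference is $\rho_1(P[z_i=r_i]-P[z_i=y_i])\ge\rho_1\rho_2$. On the other attributes, the two probabilities are equal.

The difference of the agreement counts is thus a sum of $b$ independent variables in $[-1,1]$, with mean at least $\rho\Delta b/4$. It is nonpositive with probability at most $e^{-\rho^2\Delta^2b/32}$. A union bound over $U_0$ gives failure probability at most $2e^{\Lambda-\rho^2\Delta^2b/32}\le\varepsilon/2$. Lemma 6 accounts for the other $\varepsilon/2$. The last sentence of the theorem is Lemma 2(ii). □

### 4.4 Records Close to the Target Share Missing Facts

Without separation, Theorem 7 is cubic in $m$. The list may hold exponentially many rows, each differing from the target on only about a fraction $1/m$ of the facts. The noise on the remaining facts then hides these differences. Unicity forces many such rows to lack the *same* facts, and the adversary can learn where to look.

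Let $(E_y)_{y\in F}$ be a nonempty finite family of subsets of a finite set $S$. For nonempty $Y\subseteq F$, let $core(Y)$ be the set of points that lie in $E_y$ for at least half of the $y\in Y$.

**Lemma 8.** *Suppose that $|E_y|\le\beta|S|$ for all $y\in F$. Suppose also that, with probability at least $1/2$, a sample of $h$ independent uniform points of $S$ meets all the sets $E_y$. Then some $Y\subseteq F$ satisfies*
$$|Y|\ge e^{-6\beta h}|F|\qquad\text{and}\qquad|core(Y)|\ge\frac{|S|}{4h}.$$

*Proof.* Call $Y$ *large* if it satisfies the first inequality, and suppose that no large set satisfies the second. Draw points $f_1,\dots,f_h$. Let $Y_t$ consist of the $y$ for which $E_y$ misses $f_1,\dots,f_t$, with $Y_0=F$. Let $g_t$ be the fraction of $Y_{t-1}$ removed by $f_t$, or $0$ if $Y_{t-1}$ is empty.

Since $Eg_t\le\beta$, the event $\sum_tg_t>4\beta h$ has probability at most $1/4$. The event that some $f_t$ lies in the core of a large $Y_{t-1}$ has probability less than $1/4$.

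If neither event occurs, every $Y_t$ is large, by induction. Indeed, if $Y_0,\dots,Y_{t-1}$ are large, then $g_1,\dots,g_t<1/2$. Using $1-g\ge4^{-g}$ on $[0,1/2]$, we get $|Y_t|\ge4^{-4\beta h}|F|\ge e^{-6\beta h}|F|$. So $Y_h$ is nonempty with probability greater than $1/2$, a contradiction. □

### 4.5 The Quadratic Bound

We work in setting (I). For a row $y$ and a fact $f=(i,v)$, define the *deficit*
$$\varphi(y,f)=W_i(v|v)-\mathbf 1[f\in\tilde y].$$
For facts in distinct columns, these variables are independent over all rows and facts. Each is at most $1$ and lies in an interval of length $1$ that depends only on $f$. Its mean is $0$ if $f\in y$, and at least $\rho$ otherwise. When an argument of $\varphi$ is a set or a tuple, we take the average over it.

**Algorithm Prune.** The parameters are $h\in\mathbb N$ and $L\ge1$.

*Input:* $\tilde D$, a set $U$ of $N\ge2$ rows, and a set $S$ of $b$ auxiliary facts. Put
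$$R=\lceil128\rho^{-2}\log(4b)\rceil,\qquad b_0=\frac{\rho b}{32h}.$$

1. Delete every $y$ with $\varphi(y,S)>\sqrt{L/b}$.
2. Repeat the following $N^2$ times. Draw a tuple $g$ of $R$ rows independently and uniformly from the original $U$. Put $H_g=\{f\in S:\varphi(g,f)\ge3\rho/16\}$. If $|H_g|\ge b_0$, delete every $y$ not occurring in $g$ with $\varphi(y,H_g)\ge\rho/16$.

*Output:* the set $U'$ of remaining rows.

Call $S\subseteq r$ *good* if $h$ independent uniform draws from $S$ isolate $r$ with probability at least $1/2$.

**Proposition 9.** *Fix a good set $S$ and a set $U\ni r$ with $2\le N\le e^\Lambda$. Suppose that*
$$b\ge\frac{400h^2(R+L)}{\rho^2}\qquad\text{and}\qquad b\ge\frac{2^{13}h(\Lambda+L)}{\rho^3}.\tag{4.6}$$
*Then $r\in U'$ and $|U'|\le N^{1-1/(8R)}$ with probability at least $1-5e^{-L}$. The probability is over the tuples and the released entries in the columns of $S$.*

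*Proof.* **The target survives.** Step 1 deletes $r$ with probability at most $e^{-2L}$. If $r$ does not occur in $g$, then $H_g$ is independent of $\tilde r$. So Step 2 deletes $r$ with probability at most
$$N^2\exp(-b_0\rho^2/128)=N^2\exp\big(-\rho^3b/(2^{12}h)\big)\le e^{-2L}.$$

**Distant rows are deleted.** Put $\ell=\log N$, $\beta=2\rho^{-1}\sqrt{(\ell+L)/b}$ and $E_y=S\setminus y$. A row with $|E_y|>\beta b$ has expected average deficit at least $2\sqrt{(\ell+L)/b}$. It therefore survives Step 1 with probability at most $e^{-2(\ell+L)}$. All such rows are deleted except with probability $e^{-2L}$.

Let $F$ be the set of $y\in U\setminus\{r\}$ with $|E_y|\le\beta b$. If $F$ is empty, we are done. Otherwise $\beta h\ge1/2$, because $S$ is good. By (4.6),
$$\frac14\le(\beta h)^2\le\frac{\ell+L}{100(R+L)}.$$
It follows that
$$\ell\ge24(R+L)\qquad\text{and}\qquad6\beta h\le12(\beta h)^2\le\frac{\ell}{4R}.\tag{4.7}$$

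**Every large core is visible in the release.** Let $Y\subseteq F$ be nonempty with $|core(Y)|\ge b/(4h)$. The average $\varphi(Y,core(Y))$ has mean at least $\rho/2$. By Hoeffding's inequality, it is below $3\rho/8$ with probability at most
$$\exp\big(-|Y|\rho^2b/(128h)\big)\le e^{-64|Y|(\Lambda+L)} .$$
There are at most $e^{t\Lambda}$ sets $Y$ of size $t$. So, except with probability $e^{-L}$, all these sets satisfy
$$\varphi(Y,core(Y))\ge3\rho/8.\tag{4.8}$$
Fix released entries for which this holds. Only the tuples remain random.

**Nearby rows are deleted while they are numerous.** Before an iteration of Step 2, let $F'$ be the set of rows of $F$ not yet deleted, and suppose that $|F'|\ge N^{1-1/(4R)}$. By Lemma 8 and (4.7), there is $Y\subseteq F'$ with
$$|Y|\ge N^{1-1/(2R)}\qquad\text{and}\qquad|core(Y)|\ge b/(4h).$$
Since $\varphi\le1$, inequality (4.8) implies that at least $(\rho/8)|core(Y)|\ge b_0$ facts satisfy $\varphi(Y,f)\ge\rho/4$.

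The next tuple $g$ lies in $Y^R$ with probability at least $N^{-1/2}$. Given this, Hoeffding's inequality and the choice of $R$ show that, with probability at least $1-2be^{-R\rho^2/128}\ge1/2$,
$$|\varphi(g,f)-\varphi(Y,f)|\le\rho/16\qquad\text{for all } f\in S.$$
In that case $|H_g|\ge b_0$ and $\varphi(Y,H_g)\ge\rho/8$.

By (4.7), $|Y|\ge\sqrt N\ge e^{12R}\ge32R/\rho$. The rows occurring in $g$ thus contribute at most $\rho/32$ to $\varphi(Y,H_g)$. Some other row $y\in Y$ must have $\varphi(y,H_g)\ge\rho/16$, and it is deleted.

So, as long as $|F'|\ge N^{1-1/(4R)}$, each iteration deletes a new row with conditional probability at least $1/(2\sqrt N)$. Fewer than $N$ rows of $F$ can be deleted. Hence $F'$ is still this large at the end with probability at most
$$P\big[\mathrm{Bin}\big(N^2,1/(2\sqrt N)\big)<N\big]\le e^{-N}\le e^{-L},$$
by Lemma 1 and (4.7). Outside the five failure events, $|U'|\le N^{1-1/(4R)}+1$. This is at most $N^{1-1/(8R)}$, since $N^{1/(8R)}\ge e^3$. □

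**Theorem 10.** *Let the sanitizer be $\rho$-faithful, and let $G$ be an $(m,M,B)$-target set. If*
$$M\ \ge\ \frac{Cm^2}{\rho^6}\,\log^5\frac{2mB}{\rho\varepsilon},$$
*then a polynomial-time adversary de-anonymizes $G$ with loss $\varepsilon$ from an exact $M$-sample. Besides the sample and $\tilde D$, it uses only $m,\rho,B,\varepsilon$ and the probabilities $W_i(v|v)$.*

*Proof.* Put $\Gamma=\log(2mB/(\rho\varepsilon))$ and $b=\lceil C_1m^2\rho^{-4}\Gamma^3\rceil$, where $C_1\ge3$ is an absolute constant. With $R$ as in Prune, define
$$\tau=\lceil8R\log(2\Lambda)\rceil,\qquad L=\log(20\tau/\varepsilon),\qquad k'=\lceil\log_2(16\tau/\varepsilon)\rceil,\qquad h=2k'm .$$
We have $\Lambda=O(m\Gamma^2/\rho)$, $R=O(\rho^{-2}\Gamma\log C_1)$ and $\tau=O(\rho^{-2}\Gamma^2\log C_1)$. Both $L$ and $k'$ are $O(\Gamma\log C_1)$. The right-hand sides in (4.6) are therefore $O(m^2\rho^{-4}\Gamma^3\log^3C_1)$, so (4.6) holds for large $C_1$. Having fixed $C_1$, choose $C$ so that $M\ge M_0+\tau b$.

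The adversary runs Shortlist. It then applies Prune up to $\tau$ times, each time with the next $b$ facts of the sample, and stops when one row remains. All the steps take time polynomial in $n$ and $c$.

Each batch is a uniform $b$-subset of $r$. Consider $h$ independent draws from it. They contain fewer than $h/2$ distinct facts with probability at most $2^h(h/b)^{h/2}\le2^{-h}$. Given their number, the distinct facts form a uniform subset of $r$. By Lemma 2(i), the draws fail to isolate $r$ with probability at most $2^{-h}+2^{-k'}\le2^{1-k'}$. By Markov's inequality, the batch is good except with probability $2^{2-k'}\le\varepsilon/(4\tau)$.

Condition on the whole sample, and suppose that all batches are good. The list entering a round depends only on earlier tuples and on released entries in other columns. So Proposition 9 applies to each round. If $r\in U_0$, all rounds succeed except with probability $5\tau e^{-L}=\varepsilon/4$. The final list then contains $r$, and the logarithm of its size is at most
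$$\Lambda\Big(1-\frac1{8R}\Big)^\tau\le\frac12<\log2 .$$
Hence the final list is $\{r\}$. The batches and rounds together cost at most $\varepsilon/2$, and Lemma 6 accounts for the other $\varepsilon/2$. □

By (3.2), the exponent of $m$ in Theorem 10 cannot be lowered.

## 5 Conclusions

Under the independent noise models studied here, unicity measured with exact values controls the risk of linkage with inexact ones, in every database. In the worst case, errors in the auxiliary information raise the number of values needed from $m$ to order $m\log m$. A faithful sanitizer raises it to $m^2$, up to logarithmic factors. For separated records, either kind of noise costs only a constant factor. Once the unicity, the noise levels and the size ratios are fixed, a larger database offers no further protection.

We have not optimized the constants, which are too large to give useful numerical guarantees for small $m$. The results assume that the target is in the database. They do not cover errors that are correlated across attributes, or defenses that remove rare values deliberately.

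One gap remains in Table 1. With noise on both sides and no separation, we have proved only that the worst case lies between orders $m^2$ and $m^3$. Algorithm Prune relies on the auxiliary facts being true, and it would be interesting to know whether the quadratic bound holds without that assumption.
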